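\documentclass[10pt,aps,pre,notitlepage,onecolumn,amsmath,amssymb]{revtex4-1}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}

\begin{document}

\title{How many equilibria does best response select?\\ The entropy of the best-shot game on uncorrelated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Best response has been proposed as a refinement of the Nash equilibria of the best-shot game, because it fixes the fraction of cooperators. We ask how many equilibria it leaves. We consider asynchronous best response without mistakes, started from full defection, on locally tree-like uncorrelated networks of $n$ players with any degree distribution of finite positive mean. We prove that the outcome is concentrated on $e^{ns+o(n)}$ equilibria, each of probability $e^{-ns+o(n)}$. The exponent $s$, which is also the Shannon entropy per node of the random greedy maximal independent set, is the limit of an explicit recursion. The recursion converges geometrically, with a ratio below $3/4$ for all these degree distributions, scale-free ones included. For Erd\H{o}s-R\'enyi networks of mean degree $\bar k\ge4$ we obtain $s$ in closed form up to an error $11/[\bar k\ln(1+\bar k)]$. On these networks the refinement is weak at large degree: out of $\N$ equilibria the dynamics retains at least $\N^{1-\eta}$, where $\eta\to0$ as $\bar k\to\infty$. This last conclusion holds for every fixed initial density of cooperators.
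\vspace{0.4cm}\\
{\em List of abbreviations used}: BR (best response), ER (Erd\H{o}s-R\'enyi), w.h.p.\ (with probability tending to one as $n\to\infty$)
\end{abstract}

\maketitle

\section{Introduction}

A game played on a large network can have exponentially many Nash equilibria, and then the equilibrium concept alone predicts little. The best-shot game, a model for the local provision of a public good \cite{BK,Galeotti}, is a standard example. Cimini \cite{Cimini} proposed to reduce its multiplicity by keeping the equilibria that an evolutionary dynamics actually reaches. His mean field analysis, supported by the simulations in \cite{CCS}, indicates that best response (BR) singles out one density of cooperators. He observes (Remark 4 of \cite{Cimini}) that many action profiles can share that density, so that some multiplicity survives. Here we determine how much survives.

The question lies between two lines of work. The first counts all equilibria, which are the maximal independent sets of the network. Dall'Asta, Pin and Ramezanpour \cite{DPR} bounded their number by the first moment method and estimated it by the cavity method, and they pointed out that static counts ignore basins of attraction. The second line studies BR from full defection, under the names of random greedy independent set and random sequential adsorption. The density of the outcome is known for Erd\H{o}s-R\'enyi (ER) graphs \cite{McDiarmid}, for random graphs with given degrees \cite{BJL}, and for many locally tree-like graphs \cite{KMMS}. Comparing the law of the outcome with the uniform law on equilibria is an instance of the Edwards problem for jammed systems, which has been examined exactly in one dimension \cite{DGL} and numerically for sphere packings \cite{Martiniani}. Recent work compares the two laws by stochastic dominance \cite{HLR}, and shows that they differ on every tree with at least three nodes \cite{Fairfax}. Lower bounds on the entropy of related greedy processes are used to count independent sets, see for instance \cite{JPPS}. To our knowledge, the limiting entropy of the random greedy independent set on random networks has neither been computed nor shown to exist. The subadditivity argument that works on lattices is unavailable, because the boundary of a ball is comparable to its volume.

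Our approach treats the selected equilibrium as an observation of the order in which the players moved. We borrow two ideas from information theory. One is to compute an entropy by revealing hidden variables gradually, and then to show that the boundary of a tree is irrelevant, as in Abbe {\em et al.}\ \cite{ACGP}. The other is the Hellinger bound on strong data processing constants of Ordentlich and Polyanskiy \cite{OP}. The new step is to show that, for BR, the loss of information along a link outweighs the branching of the network for every degree distribution.

\subsection{Framework}

\subsubsection{Game}

There are $n$ players on the nodes of a simple graph. Player $i$ has a set $N_i$ of $k_i$ neighbors, and either cooperates ($x_i=1$) or defects ($x_i=0$). She receives 1 if she or a neighbor cooperates, and pays $c\in(0,1)$ if she cooperates. A profile is thus a pure Nash equilibrium exactly when its set $S$ of cooperators is a maximal independent set. We denote by $\N$ the number of these equilibria.

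\subsubsection{Dynamics}

Each player revises her action at the times of an independent Poisson process of rate one. At a revision she cooperates if and only if no neighbor currently does. This is the BR dynamics of \cite{Cimini} without mistakes, in the limit where a vanishing fraction of players updates in each round.

A player who chooses to cooperate at a revision keeps all her neighbors defecting from then on, so she never changes again. We call her {\em settled}. Once everybody has revised, all cooperators are settled, and one more revision by everybody produces an equilibrium. Let $p(S)$ be the probability, on the given network, that this equilibrium is $S$.

Except in Section \ref{sec:init} the dynamics starts from full defection. Then only the order of the first revisions matters. We represent it by independent uniform {\em times} $U_i\in[0,1]$, and the final actions obey
\begin{equation}\label{eq.greedy}
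x_i=\prod_{j\in N_i:\,U_j<U_i}(1-x_j).
\end{equation}
Every equilibrium has $p(S)>0$, so a refinement can only come from discarding unlikely ones. We therefore fix $\delta\in(0,1)$ and define the {\em number of selected equilibria} $\N_\delta$ as the size of the smallest family of equilibria with total probability at least $1-\delta$. We also use the Shannon entropy $H=-\sum_Sp(S)\ln p(S)$.

\subsubsection{Networks}

Let $P(k)$ be a degree distribution with mean $0<\bar k<\infty$, and put $g_0(z)=\sum_kP(k)z^k$ and $g_1=g_0'/\bar k$. Let $\mathcal T$ be the Galton-Watson tree in which the number of children has generating function $g_0$ at the root $o$ and $g_1$ elsewhere. We call a sequence of networks {\em uncorrelated with degree distribution $P$} if the mean degrees are bounded and, for each $R$, the ball of radius $R$ around a uniformly chosen player converges in law to the ball of radius $R$ around $o$ in $\mathcal T$.

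Examples are regular graphs of fixed degree and growing girth. For ER graphs, and for configuration models with independent degrees of finite mean (with loops and repeated links erased), the same conditions hold in probability \cite{vdH}. By passing to subsequences, our limits then hold in probability over the network. We always let $n\to\infty$ with $P$ fixed.

\subsection{Our contribution}

Our main result, Proposition 5, concerns BR from full defection on any uncorrelated sequence. The three quantities $-\ln p(S)$, $H$ and $\ln\N_\delta$ all equal $ns+o(n)$, the first one in $L^1$. The constant $s>0$ depends only on $P$, and $r$ steps of an explicit recursion enclose it in an interval of length at most $\bar k(3/4)^r$. No second moment of the degrees is needed.

For ER networks with $\bar k\ge4$, and with $L=\ln(1+\bar k)$, Proposition 6 gives
\[
0\le\frac1{\bar k}\left[L\ln\frac{e\bar k}{L}-\frac{L^2}2-\frac{\bar k}{1+\bar k}\right]-s\le\frac{11}{\bar kL}.
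\]
For large $\bar k$, the value of $n^{-1}\ln\N$ is about $L^2/(2\bar k)$, and BR removes from it at most $\ln L\ln\ln L/\bar k$ (Proposition 7). Proposition 8 proves a weaker bound of the same kind for any fixed positive initial density of cooperators.

Section \ref{sec:tree} studies the dynamics on $\mathcal T$, and Section \ref{sec:main} transfers the results to finite networks. Section \ref{sec:er} treats ER networks, Section \ref{sec:init} treats other initial conditions, and Section \ref{sec:end} concludes. We write $t\wedge u=\min(t,u)$, and the minimum of an empty set of times is 1. Relative entropy and mutual information are denoted by $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$.

\section{Best response on the limiting tree}\label{sec:tree}

\subsection{The selected equilibrium}

Define $F$ on $[0,1]$ by
\begin{equation}\label{eq.F}
F'=g_1(1-F),\quad F(0)=0,\qquad\mbox{that is,}\qquad\int_{1-F(t)}^1\frac{dz}{g_1(z)}=t.
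\end{equation}
Note that $F(t)\le t$. Give the nodes of $\mathcal T$ independent uniform times, and set
\begin{equation}\label{eq.y}
y_w^{(0)}=0,\qquad y_w^{(j+1)}=\prod_{v\ {\rm child\ of}\ w:\ U_v<U_w}\big(1-y_v^{(j)}\big).
\end{equation}
The limit $y_w$ will be the action of $w$ when her parent is removed. The next statement is a version of results in \cite{BJL,KMMS}. We include a proof because we need general local statistics and heavy-tailed degrees together.

\medskip
{\bf Proposition 1.} (a) Almost surely $y_w=\lim_jy_w^{(j)}$ exists for every $w$. For $w\ne o$ we have $\Prob(y_w=1,U_w\le t)=F(t)$.

(b) Define actions on $\mathcal T$ by $x_o=y_o$ and $x_w=y_w(1-x_{{\rm parent}(w)})$. On an uncorrelated sequence, let $\Psi_i$ be a fixed function of a ball of fixed radius around $i$, including its times, its final actions and any auxiliary i.i.d.\ labels. If $\Psi_i$ at a uniformly chosen $i$ is uniformly integrable, then $n^{-1}\sum_i\Psi_i\to\E\Psi_o$ in $L^1$.

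\medskip
{\em Proof.} (a) The map in eq.\ (\ref{eq.y}) reverses order. Hence the even iterates increase to some $y^-$, the odd ones decrease to some $y^+\ge y^-$, and the map exchanges the two limits. The functions $F_\pm(t)=\Prob(y_w^\pm=1,U_w\le t)$ therefore satisfy $F_\pm'=g_1(1-F_\mp)$. Both $g_0(1-F_+)$ and $g_0(1-F_-)$ start from 1 and have derivative $-\bar kg_1(1-F_+)g_1(1-F_-)$. Since $g_0$ is strictly increasing, $F_+=F_-=F$. Thus $y^+=y^-$ almost surely at every $w\ne o$, and then also at $o$.

(b) Take a large ball of the finite network that is a tree. For $w$ in it, let $\tilde y_w$ be the product in eq.\ (\ref{eq.greedy}) with the parent of $w$ omitted. Then $x_w=\tilde y_w(1-x_{{\rm parent}(w)})$, and $x_w=\tilde y_w$ if $w$ is the center or moves before her parent. So $\tilde y$ is a fixed point of the map (\ref{eq.y}) inside the ball, and $\tilde y_w$ lies between $y_w^{(j)}$ and $y_w^{(j+1)}$ when the ball is large enough.

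By uniform integrability we may assume that $\Psi$ is bounded. By (a), computing the actions from $y^{(j)}$ changes $\Psi_i$, at a random $i$, with a probability that is small when $j$ and then $n$ are large. The modified terms are functions of independent variables in balls of fixed radius. Their average has a convergent mean. Its variance vanishes, because ball sizes are tight and so only $o(n^2)$ pairs of balls intersect. $\blacksquare$

\subsection{Inferring the revision times}\label{sec:rec}

Put $a=F(1)$, and let $\nu$ be the law with distribution function $F/a$. For $v\ne o$ let $A_v$ be the set of children $w$ of $v$ with $y_w=1$. Its size has generating function $g_1(1-a+az)$. Given this set, the subtrees of its members are i.i.d., and each $U_w$ has law $\nu$.

By eq.\ (\ref{eq.y}), $y_u=1$ exactly when every child $v$ of $u$ has $U_v>U_u\wedge\min_{w\in A_v}U_w$. Averaging over the times $U_v$, this event has conditional probability
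\begin{equation}\label{eq.weight}
\prod_{v\ {\rm child\ of}\ u}\Big(1-U_u\wedge\min_{w\in A_v}U_w\Big).
\end{equation}

This leads to the following recursion. Let $\Law$ be the law of a random probability measure on $[0,1]$ whose mean is $\nu$. Draw independently an integer $k$, integers $\ell_1,\dots,\ell_k$ with generating function $g_1(1-a+az)$, and measures $\mu_{vw}$ from $\Law$. Set
\begin{equation}\label{eq.W}
W(t)=\prod_{v=1}^k\left[1-\int_0^t\prod_{w=1}^{\ell_v}\mu_{vw}\big((\tau,1]\big)\,d\tau\right],\qquad Z=\int_0^1W(t)\,dt.
\end{equation}
We write $\E_0$ or $\E_1$ according to whether $k$ has generating function $g_0$ or $g_1$. Each bracket lies in $[1-t,1]$ and has mean $1-F(t)$. Hence
\begin{equation}\label{eq.Wbound}
(1-t)^k\le W(t)/Z\le k+1,\qquad\E_1W=F',\qquad\E_1Z=a.
\end{equation}
Let $\mathcal B\Law$ be the law of the measure $W(t)\,dt/Z$ under $\E_1$, reweighted by $Z/a$. Its mean is again $\nu$.

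Let $\Law^-$ be concentrated on the single measure $\nu$, and let $\Law^+$ be the law of a point mass whose location is drawn from $\nu$. For $\theta\in[0,1]$ define
\begin{equation}\label{eq.rec}
\Law_{\theta,0}^\pm=\Law^\pm,\qquad\Law_{\theta,r+1}^\pm=\theta\Law^++(1-\theta)\,\mathcal B\Law_{\theta,r}^\pm.
\end{equation}
Finally, for $j=0,1$ let $J_j(\Law)=\E_j\int_0^1W\ln(W/Z)\,dt$, which is nonnegative, and define
\begin{equation}\label{eq.s}
s_r^\pm=s_D+\int_0^1J_0(\Law_{\theta,r}^\pm)\,d\theta,\qquad s_D=\int_0^1[1+\ln(1-t)]\,g_0(1-F(t))\,dt.
\end{equation}

These objects describe an inference problem. Mark each node independently with probability $\theta$. For $u\ne o$ with $y_u=1$, let the observation $O_0^-(u)$ be empty and let $O_0^+(u)=U_u$. If $u$ is marked, $O_{r+1}^\pm(u)$ consists of $U_u$. If not, it consists of the list of children $v$ of $u$, the sets $A_v$, and the observations $O_r^\pm(w)$ of their members. Thus $O_r^-$ is a function of $O_r^+$, and the two differ only by the times in the last generation.

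By eq.\ (\ref{eq.weight}), Bayes' rule and induction, given $y_u=1$ the posterior of $U_u$ given $O_r^\pm(u)$ has law $\Law_{\theta,r}^\pm$. In the same way, suppose that we observe the children $v$ of the root, the sets $A_v$ and the $O_r^\pm(w)$ of their members. If $f_o$ is the resulting posterior density of $U_o$ given $y_o=1$, then
\begin{equation}\label{eq.J}
J_0(\Law_{\theta,r}^\pm)=\E\big[\mathbf 1_{y_o=1}\ln f_o(U_o)\big].
\end{equation}

\subsection{Loss of information with distance}

We now show that the last generation does not matter. The first ingredient bounds the branching that is still effective at time $t$.

\medskip
{\bf Proposition 2.} For every $P$ and every $t\in(0,1)$ we have $b(t):=g_1'(1-F(t))\le1/t$.

\medskip
{\em Proof.} Put $z=1-F(t)\in(0,1)$, $b=g_1'(z)$ and $\omega=zb/g_1(z)$. We may assume $b>1$. Then $z>1/2$, because $jz^{j-1}\le1$ for all integers $j\ge1$ when $z\le1/2$. If $\omega\le1$, eq.\ (\ref{eq.F}) gives $tb\le b(1-z)/g_1(z)=\omega(1-z)/z<1$.

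Let $\omega>1$. The generating function $\zeta\mapsto g_1(\zeta z)/g_1(z)$ has mean $\omega$, so Jensen's inequality gives $g_1(\zeta)\ge g_1(z)(\zeta/z)^\omega$. Taking $\zeta=1$ we get $g_1(z)\le z^\omega$, hence $\omega z^{\omega-1}\ge b>1$. Therefore
\[
tb\le\omega z^{\omega-1}\int_z^1\zeta^{-\omega}d\zeta=\frac{\omega-\omega z^{\omega-1}}{\omega-1}<1.\qquad\blacksquare
\]

The second ingredient bounds the information that passes between two cooperators through a common neighbor. Let $\phi(z)=(1-\sqrt{1-z})^2$, a convex function on $[0,1]$.

\medskip
{\bf Proposition 3.} Let $\mu$ be a probability density that is positive on $[0,1)$, and let $h$ be nondecreasing with $0\le h(t)\le t$. For $u\in[0,1]$ let $K_u$ be the probability density proportional to $\mu(t)[1-h(t\wedge u)]$. If $B\to U\to T$ is a Markov chain in which $T$ has density $K_U$ given $U$, then
\[
I(T;B)\le\gamma\,I(U;B),\qquad\gamma=\int_0^1\mu(t)\,\phi(h(t))\,dt.
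\]

{\em Proof.} Let $\beta(u,u')=\int\sqrt{K_uK_{u'}}\le1$. For $u\le u'\le u''$ the ratio $K_u/K_{u'}$ is nondecreasing in $t$, and $K_{u''}/K_{u'}$ is nonincreasing. Chebyshev's correlation inequality under $K_{u'}$ gives $\beta(u,u'')\le\beta(u,u')\beta(u',u'')$. Hence $\beta(u,u')\ge\beta(0,1)$ for all $u,u'$. Since $K_0=\mu$,
\begin{equation}\label{eq.hell}
1-\beta(u,u')^2\le1-\beta(0,1)^2=\min_{\alpha\in\mathbb R}\int\mu\big(1-\alpha\sqrt{1-h}\big)^2\le\gamma.
\end{equation}

The rest is the reduction to two inputs of \cite{OP}, written out because our inputs are continuous. Let $Q$ and $(1+\xi)Q$ be two laws for $U$. We claim that $K$ contracts their $\chi^2$ divergence:
\[
\int_0^1\frac{\big[\int\xi(u)K_u(t)\,Q(du)\big]^2}{\int K_u(t)\,Q(du)}\,dt\le\gamma\int\xi^2dQ.
\]
For fixed $\xi$ the left side is convex in $Q$ and the right side is linear. Every $Q$ with $\int\xi\,dQ=0$ is a mixture of laws on at most two points with the same property. So it is enough to consider weights $\lambda$ and $1-\lambda$ on points $u$ and $u'$. The left side divided by $\int\xi^2dQ$ is then
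\[
\lambda(1-\lambda)\int\frac{(K_u-K_{u'})^2}{\lambda K_u+(1-\lambda)K_{u'}}=1-\int\frac{K_uK_{u'}}{\lambda K_u+(1-\lambda)K_{u'}}\le1-\beta(u,u')^2,
\]
by the Cauchy-Schwarz inequality. The claim follows from eq.\ (\ref{eq.hell}).

The identity $D(Q'\|Q)=\int_0^1\chi^2\big(Q'\|(1-\lambda)Q'+\lambda Q\big)\,d\lambda/\lambda$ shows that $K$ also contracts relative entropy by the factor $\gamma$. Apply this with $Q$ the law of $U$ and $Q'$ its conditional law given $B$, and average over $B$. $\blacksquare$

\medskip
{\bf Proposition 4.} For every $P$ with $0<\bar k<\infty$ and every $r\ge1$,
\[
0\le s_r^+-s_r^-\le\bar k\,\kappa^r,\qquad\kappa=\sum_{j\ge1}\binom{2j}{j}\frac1{4^jj^2}<\frac34.
\]

{\em Proof.} The numerical bound follows from $\kappa\le\frac12+\frac38(\frac{\pi^2}6-1)$. Fix $\theta$, and put
\[
\Gamma_j(r)=J_j(\Law_{\theta,r}^+)-J_j(\Law_{\theta,r}^-),\qquad\Delta_r=a\,I\big(U_w;O_r^+(w)\,\big|\,O_r^-(w)\big),
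\]
where the information is computed given $y_w=1$. A marked node contributes nothing to it, so $\Delta_{r+1}=(1-\theta)\Gamma_1(r)$. Since $W\le1$, we have $\Delta_1\le\sup_Z(-Z\ln Z)<1$. We shall prove that, for $r\ge1$ and $j=0,1$,
\begin{equation}\label{eq.step}
0\le\Gamma_j(r)\le\Delta_r\int_0^1g_j'(1-F(t))\int_0^t\phi'(\tau)\,b(\tau)\,d\tau\,dt.
\end{equation}

Fix the children $v$ of a node $u$ and the sets $A_v$. For their members write $B_w=O_r^+(w)$ and $C_w=O_r^-(w)$, and let $B$ and $C$ be the two families. Let $\Prob$ be the product law under which $T=U_u$ is uniform and the triples $(U_w,B_w,C_w)$ are i.i.d., each conditioned on $y_w=1$. Let $M$ be $\Prob$ multiplied by the weight (\ref{eq.weight}). By the information under a finite measure we mean its mass times the information under its normalization.

With this convention $\Gamma_j(r)=\E_jI_M(T;B|C)\ge0$, where the average is over the number of children and the sizes $|A_v|$. Order the nodes $w$, and let $\mathcal F_w$ consist of $C$ and the $B_{w'}$ with $w'<w$. The chain rule gives
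\[
I_M(T;B|C)=\sum_v\sum_{w\in A_v}I_M(T;B_w|\mathcal F_w).
\]
Fix $w\in A_v$ and put $\sigma=\min_{w'\in A_v\setminus\{w\}}U_{w'}$. With expectations under $\Prob$, define
\[
h(t)=\E[t\wedge\sigma\,|\,\mathcal F_w],\qquad V(t)=\prod_{v'\ne v}\E\Big[1-t\wedge\min_{w'\in A_{v'}}U_{w'}\,\Big|\,\mathcal F_w\Big].
\]
Under $M$ and given $\mathcal F_w$, the triple $(T,U_w,B_w)$ has the unnormalized law
\[
V(t)\,[1-h(t\wedge U_w)]\,dt\;\Prob(dU_w,dB_w\,|\,C_w).
\]
So Proposition 3 applies to $B_w\to U_w\to T$, with $\gamma=\int V\phi(h)/\int V$.

Let $\iota(C_w)$ be the information between $U_w$ and $B_w$ under $\Prob(\cdot|C_w)$, so that $\E\iota(C_w)=\Delta_r/a$. In the law just displayed, the marginal of $(U_w,B_w)$ is $\Prob(\cdot|C_w)$ times a function of $U_w$ alone, and this function is at most $\int V$. Such a reweighting does not change the conditional law of $B_w$ given $U_w$. The formula $I(U;B)=\min_Q\E\,D({\rm law}(B|U)\|Q)$ then shows that the information between $U_w$ and $B_w$ under this marginal is at most $\iota(C_w)\int V$.

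Under $\Prob$ the quantities $\iota(C_w)$, $V$ and $h$ are independent, since they depend on disjoint sets of triples. Therefore
\[
I_M(T;B_w|\mathcal F_w)\le\frac{\Delta_r}a\int_0^1\E V(t)\;\E\phi(h(t))\,dt.
\]
By convexity of $\phi$,
\[
\E\phi(h(t))\le\E\phi(t\wedge\sigma)=\int_0^t\phi'(\tau)\,[1-F(\tau)/a]^{|A_v|-1}d\tau.
\]
Summing over $w\in A_v$ and averaging over $|A_v|$ turns the last power into $a\,b(\tau)$. Each factor of $V(t)$ averages to $1-F(t)$, so summing over $v$ and averaging over the number of children gives $g_j'(1-F(t))$. This proves eq.\ (\ref{eq.step}).

By Proposition 2, the double integral in eq.\ (\ref{eq.step}) for $j=1$ is at most
\[
\int_0^1\phi'(\tau)\,\frac{\ln(1/\tau)}\tau\,d\tau=\kappa,\qquad\mbox{since}\quad\phi'(\tau)=\sum_{i\ge1}\binom{2i}{i}\frac{\tau^i}{4^i}.
\]
For $j=0$ it is at most $\bar k\kappa$, because $g_0'\le\bar k\le\bar k/t$. Hence $\Delta_r\le\kappa^{r-1}$ and $\Gamma_0(r)\le\bar k\kappa^r$. It remains to integrate over $\theta$. $\blacksquare$

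\medskip
{\bf Remark 1.} On a scale-free network the branching number $b(0)=g_1'(1)$ can be infinite. A cooperator's time, however, is detected only through the neighbors who could have moved before her, and this gives the factor $\phi'(\tau)\simeq\tau/2$ at early times. It cancels the largest singularity that Proposition 2 allows.

\section{The number of selected equilibria}\label{sec:main}

We can now state the main result.

\medskip
{\bf Proposition 5.} Let $0<\bar k<\infty$, and run BR from full defection on an uncorrelated sequence of networks with degree distribution $P$. The numbers $s_r^\pm$ of eq.\ (\ref{eq.s}) have a common limit $s>0$, and $s_r^-\le s\le s_r^+\le s_r^-+\bar k\kappa^r$ for $r\ge1$. If $S$ is the equilibrium reached, then for every fixed $\delta\in(0,1)$
\[
-\frac1n\ln p(S)\to s\quad\mbox{in }L^1,\qquad\frac Hn\to s,\qquad\frac1n\ln\N_\delta\to s.
\]

{\em Proof.} For an equilibrium $S$ and $v\notin S$, put $m_v=\min_{u\in N_v\cap S}U_u$. By induction along the order of moves, BR reaches $S$ if and only if $U_v>m_v$ for every $v\notin S$. Given the outcome $S$, the times $U_S$ of the cooperators therefore have density $f_S=\prod_{v\notin S}(1-m_v)/p(S)$, and
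\begin{equation}\label{eq.split}
-\ln p(S)=-\sum_{v\notin S}\ln(1-m_v)+\ln f_S(U_S).
\end{equation}

The terms of the sum are local, and $|\ln(1-m_v)|\le|\ln(1-U_v)|$. So Proposition 1 applies. On $\mathcal T$, let $m$ be the smallest time of a child $w$ of $o$ with $y_w=1$. Then $\Prob(m>t)=g_0(1-F(t))$ for $t<1$, and $o$ defects exactly when $U_o>m$. The first term of eq.\ (\ref{eq.split}), divided by $n$, thus converges in $L^1$ to $\E[-(1-m)\ln(1-m)]$. An integration by parts shows that this equals $s_D$.

For the second term, give the players i.i.d.\ uniform labels $\theta_i$, independent of everything else. From the point of view of $i$, a player $j$ is marked if $\theta_j<\theta_i$. Suppose that $i\in S$ and that the ball of radius $2r+2$ around her is a tree. Let generation 0 be $\{i\}$, and let generation $l+1$ consist of the cooperating grandchildren of generation $l$. On $\mathcal T$ these are the generations of Section \ref{sec:rec}, since $x_w=y_w$ when the parent of $w$ defects.

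{\em Upper bound.} By the chain rule,
\[
\E\ln f_S(U_S)=\sum_i\E\Big[\mathbf 1_{i\in S}\int f_i\ln f_i\Big],
\]
where $f_i$ is the density of $U_i$ given $S$, the labels, and the times of the cooperators marked for $i$. By convexity, conditioning on more times can only increase each term. Given all the other cooperators' times, the density of $U_i$ is proportional to a product of $k_i$ factors in $[1-t,1]$, so it is at most $k_i+1$. All the integrals involved hence lie in $[0,\ln(k_i+1)]$. They are uniformly integrable because the mean degrees are bounded.

If the ball around $i$ is a tree, condition also on the times of all cooperators outside generations $0,\dots,r$. The factors of $f_S$ that still contain an unknown time involve only generations $0,\dots,r+1$. Integrating them from the outside inward gives the recursion (\ref{eq.W}), with point masses at the marked nodes and in generation $r+1$. Proposition 1 and eq.\ (\ref{eq.J}) now give
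\begin{equation}\label{eq.upper}
\limsup_nH/n\le s_r^+.
\end{equation}

{\em Lower bound.} Fix $k_*$. For $i\in S$ with $k_i\le k_*$ whose ball is a tree, let $\hat f_i$ be the density given by the same recursion, with point masses at the marked nodes of generations $1,\dots,r$ and with $\nu$ in generation $r+1$. For the other $i\in S$ put $\hat f_i=1$.

Given $S$ and the labels, $\hat f_i$ depends only on times $U_j$ with $j\in S$ and $\theta_j<\theta_i$. So $\prod_{i\in S}\hat f_i(U_i)$ is a probability density on $[0,1]^S$, and its ratio to $f_S(U_S)$ has mean at most one. By Markov's inequality, w.h.p.
\[
\ln f_S(U_S)\ge\sum_{i\in S}\ln\hat f_i(U_i)-\sqrt n.
\]
By eq.\ (\ref{eq.Wbound}), $|\ln\hat f_i(U_i)|\le\ln(k_*+1)+k_*|\ln(1-U_i)|$, so Proposition 1 applies to this sum. On $\mathcal T$, the density $\hat f_o$ is the true posterior whenever $k_o\le k_*$. The sum divided by $n$ therefore converges to $\int J_0(\Law_{\theta,r}^-)\,d\theta$, with the expectation restricted to $k\le k_*$. Letting $k_*\to\infty$ by monotone convergence, we obtain, for each $\varepsilon>0$,
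\begin{equation}\label{eq.lower}
-n^{-1}\ln p(S)\ge s_r^--\varepsilon\qquad\mbox{w.h.p.}
\end{equation}

{\em Conclusion.} The variable $-n^{-1}\ln p(S)$ is nonnegative and has mean $H/n$. So eqs.\ (\ref{eq.upper}) and (\ref{eq.lower}) give $s_r^-\le s_{r'}^+$ for all $r,r'$. By Proposition 4 the two sequences have a common limit $s$ that lies between them. A nonnegative variable that exceeds $s-\varepsilon$ w.h.p.\ for each $\varepsilon$, and whose mean is at most $s+o(1)$, converges to $s$ in $L^1$.

Consequently the equilibria with $|\ln p(S)+ns|\le\varepsilon n$ carry probability $1-o(1)$. There are at most $e^{n(s+\varepsilon)}$ of them, and any family of probability at least $1-\delta$ contains at least $(1-\delta-o(1))e^{n(s-\varepsilon)}$ of them. This proves the claim on $\N_\delta$.

Finally, $s\ge s_D>0$ by Chebyshev's correlation inequality, since both factors in the integral defining $s_D$ are strictly decreasing and the first has mean zero. $\blacksquare$

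\medskip
{\bf Remark 2.} On all these networks BR leaves exponentially many equilibria, and the exponent is the same whether we wish to capture 1\% or 99\% of the outcomes. It also ignores global structure. For example, regular networks of a given degree and growing girth have the same $s$ whether or not they are bipartite.

\section{Erd\H{o}s-R\'enyi networks}\label{sec:er}

From now on each link is present independently with probability $d/n$, where we write $d$ for $\bar k$. Then $g_0(z)=g_1(z)=e^{-d(1-z)}$ and $F(t)=\ln(1+dt)/d$. With $L=\ln(1+d)$, the density of cooperators converges to the known value $\rho_*=a=L/d$ \cite{McDiarmid}.

We recall the first moment bound, see \cite{DPR}. The expected number of equilibria with $l\ge1$ cooperators is
\[
\binom nl(1-d/n)^{\binom l2}\big[1-(1-d/n)^l\big]^{n-l}\le e^{n\Sigma(l/n)+o(n)},
\]
uniformly in $l$, where
\[
\Sigma(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)-d\rho^2/2+(1-\rho)\ln(1-e^{-d\rho}).
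\]
In particular $\ln\N\le n\max\Sigma+o(n)$ w.h.p.

\subsection{A closed formula}

{\bf Proposition 6.} Let $\hat s=\rho_*\ln(e/\rho_*)-d\rho_*^2/2-1/(1+d)$. For ER networks with $d\ge4$,
\[
\hat s-\frac1d\min\left\{\frac{\pi^2}6-1,\ \frac{11}L\right\}\le s\le\Sigma(\rho_*)\le\hat s.
\]

{\em Proof.} The outcome has density $\rho_*+o(1)$ w.h.p., so the first moment bound and Proposition 5 give $s\le\Sigma(\rho_*)$. The inequalities $-(1-\rho)\ln(1-\rho)\le\rho-\rho^2/2$ and $\ln(1-z)\le-z$ give $\Sigma(\rho_*)\le\hat s+\rho_*/(1+d)-\rho_*^2/2$. This is at most $\hat s$, because $L\ge2d/(1+d)$ for $d\ge4$.

For the lower bound we use $s\ge s_1^-$ and discard part of the observation. Keep only those children $v$ of the root for which all of $A_v$ is marked (an empty $A_v$ qualifies), and record $\sigma_v=\min_{w\in A_v}U_w$. Before conditioning on $y_o=1$, these values form a Poisson process $X$ whose intensity $\lambda$ satisfies, for $\tau<1$,
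\[
\lambda\big((\tau,1]\big)=d\,e^{-(1-\theta)L-\theta\ln(1+d\tau)}=\frac d{1+d}\left(\frac{1+d}{1+d\tau}\right)^\theta\le\frac1\tau.
\]
Given $y_o=1$, the time $U_o$ has law $\nu$. Given also $U_o=t$, eq.\ (\ref{eq.weight}) shows that $X$ is Poisson with intensity $(1-t\wedge\sigma)\lambda(\mathrm d\sigma)$. Call its law $\Pi_t$, and put $\bar\Pi=\int\Pi_t\,\nu(\mathrm dt)$. By eq.\ (\ref{eq.J}) and the data processing inequality,
\begin{equation}\label{eq.dp}
J_0(\Law_{\theta,1}^-)\ge\int_0^1F'\ln\frac{F'}{\rho_*}\,\mathrm dt+\rho_*I(U_o;X),\qquad I(U_o;X)=\int D(\Pi_t\|\Pi_0)\,\nu(\mathrm dt)-D(\bar\Pi\|\Pi_0).
\end{equation}
The first integral equals $-L^2/(2d)-\rho_*\ln\rho_*$. Define
\[
Y=\int_0^1\ln\frac1{1-\tau}\left[\frac1{1+d\tau}-\frac1{1+d}\right]\mathrm d\tau\le\frac1d\int_0^1\frac{1-\tau}\tau\ln\frac1{1-\tau}\,\mathrm d\tau=\frac{\pi^2/6-1}d.
\]
Then $s_D=\rho_*-Y-1/(1+d)$, and so
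\begin{equation}\label{eq.low}
s\ge\hat s-Y+\rho_*\int_0^1I(U_o;X)\,\mathrm d\theta\ge\hat s-Y.
\end{equation}
This proves the first of the two lower bounds.

For the second, the formula for the relative entropy of Poisson processes gives
\[
D(\Pi_t\|\Pi_0)=\int_0^t\ln\frac1{1-\tau}\,\lambda\big((\tau,1]\big)\,\mathrm d\tau.
\]
We also have $\rho_*\nu((\tau,1])=d^{-1}\ln[(1+d)/(1+d\tau)]$. Since $\int_0^1z^\theta\ln z\,\mathrm d\theta=z-1$, the first term of $I(U_o;X)$ in eq.\ (\ref{eq.dp}) contributes exactly $Y$ to eq.\ (\ref{eq.low}). Hence $s\ge\hat s-\rho_*\sup_\theta D(\bar\Pi\|\Pi_0)$.

The product of the likelihood ratios of $\Pi_t$ and $\Pi_{t'}$ has mean $e^{G(t,t')}$ under $\Pi_0$, where $G(t,t')=\int(t\wedge\sigma)(t'\wedge\sigma)\lambda(\mathrm d\sigma)$. We have $G(t,t)=\int_0^t2\tau\lambda((\tau,1])\,\mathrm d\tau\le2t$, so $G(t,t')\le2\sqrt{tt'}$. Using $\nu(\mathrm dt)\le\mathrm dt/(Lt)$,
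\[
D(\bar\Pi\|\Pi_0)\le\chi^2(\bar\Pi\|\Pi_0)=\iint\big(e^{G(t,t')}-1\big)\nu(\mathrm dt)\nu(\mathrm dt')\le\frac1{L^2}\sum_{j\ge1}\frac{2^j}{j!}\,\frac4{j^2}<\frac{11}{L^2}.\qquad\blacksquare
\]

{\bf Remark 3.} The same argument shows that, w.h.p., the equilibria of density $\rho_*+o(1)$ outnumber the selected ones by a factor at most $\exp[11n/(dL)+o(n)]$. Beyond fixing the density, BR thus supplies at most $11/L^2$ nats of information per cooperator, while for large $d$ about $L/2$ nats per cooperator remain undetermined. In this sense the Edwards hypothesis at fixed density becomes exact for the entropy as $d\to\infty$.

\subsection{Strength of the refinement}

{\bf Proposition 7.} Run BR from full defection on ER networks, and fix $\delta\in(0,1)$.

(a) For every $d>0$ there is $\varepsilon>0$ such that $\N_\delta\le e^{-\varepsilon n}\N$ w.h.p.

(b) For every sufficiently large $d$, w.h.p.
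\[
\frac1n\ln\frac{\N}{\N_\delta}\le\frac{\ln L\,\ln\ln L}d\qquad\mbox{and}\qquad\N_\delta\ge\N^{1-\eta},\quad\eta=\frac{3\ln L\,\ln\ln L}{L^2}.
\]

{\em Proof.} (a) The difference $\ln\N-H$ is a sum of nonnegative contributions from the connected components. A path on three nodes has two equilibria, with probabilities $1/3$ and $2/3$, so its contribution is a positive constant. The number of such components is w.h.p.\ at least a constant times $n$. Since $H=\ln\N_\delta+o(n)$, the claim follows.

(b) Let $\psi(z)=z\ln(ed/z)-z^2/2$. Then $d\,\Sigma(z/d)\le\psi(z)-de^{-z}+1$, and Proposition 6 gives $ds\ge\psi(L)-2$. The function $\psi$ is concave, and $-\psi'(L)=\Lambda:=\ln L+\ln(1+1/d)$. Therefore
\[
d(\max\Sigma-s)\le3+\max_z\big[\Lambda(L-z)-de^{-z}\big]=3+\Lambda\big[\ln\Lambda-1+\ln(1+1/d)\big].
\]
For large $d$ this is strictly less than $\ln L\ln\ln L$, which proves the first inequality. The second follows because $ds=(1/2+o(1))L^2$ as $d\to\infty$. $\blacksquare$

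\medskip
{\bf Remark 4.} The effect is already visible at moderate degree. For $d=10$, evaluating the explicit bounds gives $s\ge\hat s-Y>0.162$ and $\max\Sigma<0.194$, so that $\N_\delta\ge\N^{0.83}$ w.h.p. For $d=100$ the two numbers are $0.0657$ and $0.0719$, and $\N_\delta\ge\N^{0.91}$ w.h.p.

\section{Extension: Arbitrary initial density}\label{sec:init}

In \cite{Cimini} the dynamics starts from a random profile. We now let each player cooperate initially with probability $\rho(0)$, independently, and we include this randomness in $p(S)$. We do not obtain an exact exponent in this case, but we show that the refinement remains weak at large degree.

\medskip
{\bf Proposition 8.} There is an absolute constant $C_0$ with the following property. Fix $\rho(0)\in(0,1]$ and $\delta\in(0,1)$. On ER networks with $d$ sufficiently large, w.h.p.
\[
\ln\N_\delta\ge\frac nd\left(\frac{L^2}2-C_0L\ln L\right)\qquad\mbox{and}\qquad\N_\delta\ge\N^{1-2C_0\ln L/L}.
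\]

{\em Proof.} Put $m=\lfloor n/d\rfloor$ and $j_*=\lfloor L-3\ln L\rfloor$. For a set $A$ of players, let $R(A)$ be the set of players outside $A$ with no neighbor in $A$. This set shrinks as $A$ grows. W.h.p.\ the network satisfies
\begin{equation}\label{eq.exp}
ne^{-j}/4\le|R(A)|\le2ne^{-j}\qquad\mbox{for all }A\mbox{ with }|A|=jm,\quad1\le j\le j_*.
\end{equation}
Indeed $|R(A)|$ is binomial with mean $(1-j/d+o(1))ne^{-j}$, and $ne^{-j}\ge nL^3/(1+d)$. By Chernoff's bound, a given $A$ fails with probability $\exp[-\Omega(nL^3/d)]$, whereas there are at most $\exp(2nL^2/d)$ sets to consider. Also, since $\psi(3L)<0$, a first moment bound shows that w.h.p.\ no independent set has more than $3nL/d$ members. Fix a network with these two properties.

Return to the original clocks of rate one. Put $t_0=\infty$ and $t_j=\ln[d\rho(0)/j]$ for $1\le j\le j_*$. These times are positive for large $d$, and they decrease with $j$. Let $B_j$ be the set of initial cooperators whose first revision falls in $(t_j,t_{j-1}]$. Independently of the others, each player belongs to $B_j$ with probability $1/d$. Thus, w.h.p., for all $j\le j_*$
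\[
|B_j|\ge m':=\lceil(1-1/L)m\rceil,\qquad|B_1\cup\dots\cup B_j|\le(j+1)m.
\]
Let $S_j$ be the set of players settled by time $t_j$. A member of $B_j$ has cooperated without revising up to that time, so neither she nor any of her neighbors has settled. Hence
\begin{equation}\label{eq.incl}
B_j\subseteq R(S_j).
\end{equation}

We claim that w.h.p.\ $|S_j|\ge(j_*-j-2)m$ for $1\le j\le j_*-3$. During $[t_{j+1},t_j]$, every cooperator is settled or belongs to $B_1\cup\dots\cup B_{j+1}$. As long as fewer than $(j_*-j-2)m$ players have settled, there are thus at most $j_*m$ cooperators. By eq.\ (\ref{eq.exp}), at least $nL^3/[4(1+d)]$ defectors then have no cooperating neighbor, and each of them settles at rate one. The interval has length $\ln(1+1/j)\ge1/L$. Until the threshold is reached, the number of settlements therefore dominates a Poisson process whose mean over the interval is at least $nL^2/[4(1+d)]\ge2j_*m$. This proves the claim.

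By eq.\ (\ref{eq.exp}) again, the following event $\mathcal E$ holds w.h.p.: for all $1\le j\le j_*-3$,
\[
|B_j|\ge m'\qquad\mbox{and}\qquad|R(S_j)|\le2ne^{-(j_*-j-2)}.
\]
Fix an equilibrium $S$. If it is the outcome, the $S_j$ form a nested sequence of subsets of $S$, and there are at most $L^{|S|}\le L^{3nL/d}$ such sequences. Fix one that obeys the bounds on $|R(S_j)|$. By eq.\ (\ref{eq.incl}), it can occur together with $\mathcal E$ only if each $R(S_j)$ contains $m'$ members of $B_j$. A union bound over these disjoint sets of $m'$ players shows that this has probability at most
\[
\prod_{j=1}^{j_*-3}\binom{|R(S_j)|}{m'}d^{-m'}\le\prod_{j=1}^{j_*-3}\left(\frac{e|R(S_j)|}{dm'}\right)^{m'}\le\prod_{i=1}^{j_*-3}(6e^{-i})^{m'}.
\]
Summing over the sequences we obtain, uniformly in $S$ and with an absolute implied constant,
\[
\Prob(\mbox{the outcome is }S\mbox{ and }\mathcal E\mbox{ holds})\le\exp\left[-\frac nd\left(\frac{L^2}2-O(L\ln L)\right)\right].
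\]
A family of probability at least $1-\delta$ has probability at least $1-\delta-o(1)$ jointly with $\mathcal E$. This gives the first inequality. The second follows because $\ln\N\le nL^2/(2d)$ w.h.p.\ for large $d$, by Propositions 6 and 7. $\blacksquare$

\section{Conclusion}\label{sec:end}

We have measured an evolutionary refinement by the number of equilibria needed to account for its outcomes. For the best-shot game under asynchronous BR from full defection, without mistakes, this number has an exact exponential rate on every uncorrelated sequence of networks with finite positive mean degree. On ER networks of large mean degree, the rate is almost that of all equilibria. For any fixed positive initial density on these networks, the number of selected equilibria also has almost the full exponent. The sharp prediction for the density found in \cite{Cimini} therefore comes with very little information about who cooperates.

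Several questions remain open. We have not shown that the bound in Proposition 7(b) is attained, which would require a matching lower bound on $\N$. We have not treated simultaneous updates, mistakes, or the exact exponent for $\rho(0)>0$. Our contraction argument uses the independence of neighboring degrees, so it does not cover correlated or clustered networks. Finally, \cite{Cimini} asks whether one dynamics can give a stringent refinement for both substitutes and complements. The ratio $\ln\N_\delta/\ln\N$ makes that question quantitative, and by this measure BR is not stringent even for substitutes on ER networks of large degree.

\end{document}
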